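# A Short Proof of the Generalization Bound for Binary Reduction of Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joshi, Amini, Partalas, Ralaivola, Usunier and Gaussier reduced multiclass classification to the binary classification of interdependent pairs, and bounded the generalization error of kernel classifiers by means of fractional Rademacher complexities. We give a direct proof of their theorem, with the same constants and with no boundedness or moment assumption on the kernel. The proof consists of one induction over the examples, followed by the bounded differences inequality for independent variables. It needs no dependency graph, no second sample, no random signs and no Rademacher complexity of any kind. It also gives a slightly sharper bound.

## 1 Introduction

When a classification problem has many thousands of classes, most of them come with too few examples to support a scoring function of their own. One remedy is to represent instances and classes in a joint feature space and to train a single binary classifier that compares the true class of an instance with each of its rivals. Joshi et al. [6] justified this reduction by a data-dependent generalization bound, in which the capacity term involves only the average squared distance between the representations being compared.

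The comparisons made from one example are not independent. The proof in [6] therefore starts from a Rademacher bound for interdependent data [13], and then applies the contraction lemma and estimates a random signed sum on each set of a fractional cover. The ordinary Rademacher theory can be used instead, but it still requires symmetrization, contraction and the estimate of a signed sum.

Here we replace these three stages by one induction, which is about as long as the usual proof of the contraction lemma alone. We add a linear term to the deviation between true and empirical loss, and show that the expected supremum stays below a quadratic function of that term. The resulting inequality has a free parameter. Setting this parameter to half the expected deviation leads directly to the data-dependent bound. The only result we quote is McDiarmid's inequality.

Section 2 reviews the known arguments and the ideas we borrow. Section 3 contains the theorem and its proof, and Section 4 compares the proofs step by step.

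## 2 Related work

Two routes to the theorem are available. The first rests on graph coloring. Janson [4] obtained concentration inequalities for dependent sums by covering the variables with independent sets, and Usunier et al. [13] built the fractional Rademacher complexity on this idea. This is the route of [6]. The later analysis of a sampled reduction [5] and the treatment of multiclass classification in the survey [15] also use fractional covers.

The second route regards an example, together with all of its comparisons, as one observation, and applies the i.i.d. Rademacher bound [1,7]. This viewpoint is common for ranking losses, see for instance [14]. Combined with the scalar contraction lemma, it yields the theorem of [6] with the same constants. We have not seen this derivation written out for that theorem, but we count it as known. It is the simplest earlier argument we are aware of.

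Several ingredients of our proof come from elsewhere. Merging two suprema and removing an absolute value by exchanging their variables is the device used by Meir and Zhang [11] to prove the contraction lemma of Ledoux and Talagrand [8]; see also [9]. Theirs is the argument closest to our induction. Treating observations one at a time under a potential function is standard in online learning [12]. Writing a dependent sum as an average of independent sums goes back to Hoeffding [3] and is applied to suprema in [2], while rival classes are sampled for algorithmic purposes in [5]. Our contribution is to run the induction on the deviation itself, with truncated increments, and to tune it so that no complexity measure has to be introduced.

## 3 Multiclass to binary reduction

### 3.1 Framework

We keep the notation of [6]. Let $\mathcal X$ be the input space, let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and write $\mathbf x^y=(x,y)$. The training set $\mathcal S=(\mathbf x_i^{y_i})_{i=1}^m$ is drawn i.i.d. from a distribution $\mathcal D$. Fix a positive semidefinite kernel $\kappa$ on $\mathcal X\times\mathcal Y$, with feature map $\Phi$ into a real Hilbert space $\mathbb H$. The class $\mathcal H_B$ consists of the functions

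$$h_w(\mathbf x^y,\mathbf x^{y'})=\langle w,\Phi(\mathbf x^y)-\Phi(\mathbf x^{y'})\rangle,\qquad \|w\|\le B.$$

The transformed set $T(\mathcal S)=((\boldsymbol Z_j,\tilde y_j))_{j=1}^n$ has $n=m(K-1)$ elements, one for each example $i$ and each class $y'\ne y_i$. That element is either the pair $(\mathbf x_i^{y_i},\mathbf x_i^{y'})$ with label $+1$ or the reversed pair with label $-1$.

The surrogate loss $\mathcal L(t)=\min(1,\max(1-t,0))$ is $1$-Lipschitz, takes values in $[0,1]$, and satisfies $\mathcal L(t)\ge\mathbb 1_{t\le0}$. The generalization error and the empirical surrogate error are

$$L^T(h_w)=\mathbb E\Big[\frac1n\sum_{j=1}^n\mathbb 1_{\tilde y_jh_w(\boldsymbol Z_j)\le0}\Big],\qquad \epsilon_n^T(h_w,T(\mathcal S))=\frac1n\sum_{j=1}^n\mathcal L(\tilde y_jh_w(\boldsymbol Z_j)).$$

The capacity term is $\mathfrak G(T(\mathcal S))=\sqrt{\sum_{j=1}^n d_\kappa(\boldsymbol Z_j)}$, where

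$$d_\kappa(\mathbf x^y,\mathbf x^{y'})=\kappa(\mathbf x^y,\mathbf x^y)+\kappa(\mathbf x^{y'},\mathbf x^{y'})-2\kappa(\mathbf x^y,\mathbf x^{y'})=\|\Phi(\mathbf x^y)-\Phi(\mathbf x^{y'})\|^2.$$

As in [6], measurability is taken for granted. It is automatic when $\Phi$ is measurable and $\mathbb H$ is separable, since every supremum below can then be restricted to a countable dense set.

### 3.2 Proof Strategy and Main Result

Given $\mathcal S$, draw independently for each example a rival class $y_i'$, uniformly from $\mathcal Y\setminus\{y_i\}$, and set

$$V_i=B\big(\Phi(\mathbf x_i^{y_i})-\Phi(\mathbf x_i^{y_i'})\big).$$

The vectors $V_1,\dots,V_m$ are i.i.d. The conditional expectation given $\mathcal S$ of a function of $V_i$ is its average over the $K-1$ rivals, and it depends on the $i$-th example only.

Write $w=B\theta$. From now on, $\theta$ and $\theta'$ range over the unit ball of $\mathbb H$. Define

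$$p(\theta)=\mathbb E\,\mathcal L(\langle\theta,V_1\rangle),\qquad R=\frac{B\,\mathfrak G(T(\mathcal S))}{\sqrt{K-1}}.$$

Whichever way the pairs are oriented, the definitions give

$$L^T(h_w)\le p(\theta),\qquad m\,\epsilon_n^T(h_w,T(\mathcal S))=\sum_{i=1}^m\mathbb E\big[\mathcal L(\langle\theta,V_i\rangle)\mid\mathcal S\big],\qquad R^2=\sum_{i=1}^m\mathbb E\big[\|V_i\|^2\mid\mathcal S\big].\tag{1}$$

We use McDiarmid's inequality [10] in its basic form. If a real function $\varphi$ of $m$ independent variables changes by at most $1$ when any one variable is changed, then for every $s>0$,

$$\mathbb P(\varphi-\mathbb E\varphi\ge s)\le e^{-2s^2/m}.\tag{2}$$

**Theorem 1 (Joshi et al. [6]).** *Let $\mathcal S$ consist of $m$ i.i.d. examples from any distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and let $0<\delta<1$. With probability at least $1-\delta$, every $h_w\in\mathcal H_B$ satisfies*

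$$L^T(h_w)\le\epsilon_n^T(h_w,T(\mathcal S))+\frac{2B\,\mathfrak G(T(\mathcal S))}{m\sqrt{K-1}}+3\sqrt{\frac{\ln(2/\delta)}{2m}}.\tag{3}$$

*Proof.* Put

$$A_j(\theta)=\sum_{i=1}^j\big(p(\theta)-\mathcal L(\langle\theta,V_i\rangle)\big),\qquad D=\sup_\theta\mathbb E[A_m(\theta)\mid\mathcal S],\qquad s=\sqrt{\tfrac m2\ln\tfrac2\delta}.$$

By (1), it suffices to show that $D\le2R+3s$ with probability at least $1-\delta$.

*The induction.* Fix $a>0$ and let $c=\mathbb E\min(1,\|V_1\|^2/a)$. We claim that for $0\le j\le m$ and all $u\in\mathbb H$,

$$F_j(u):=\mathbb E\sup_\theta\big[A_j(\theta)+2\langle\theta,u\rangle\big]\le a+\frac{\|u\|^2}{a}+jc.\tag{4}$$

For $j=0$ this reads $2\|u\|\le a+\|u\|^2/a$, which is true. Assume (4) for some $j<m$. Fix $u$, denote the right-hand side of (4) by $b$, and put $f(\theta)=\frac12A_j(\theta)+\langle\theta,u\rangle$. The vector $V=V_{j+1}$ is independent of $f$, and

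$$\begin{aligned}F_{j+1}(u)&\le\mathbb E\sup_\theta\big[f(\theta)+p(\theta)\big]+\mathbb E\sup_{\theta'}\big[f(\theta')-\mathcal L(\langle\theta',V\rangle)\big]\\&\le\mathbb E\sup_{\theta,\theta'}\big[f(\theta)+f(\theta')+\mathcal L(\langle\theta,V\rangle)-\mathcal L(\langle\theta',V\rangle)\big].\end{aligned}\tag{5}$$

The first line splits the supremum of a sum. The second writes $p(\theta)=\mathbb E_V\mathcal L(\langle\theta,V\rangle)$ and moves this expectation outside the supremum.

Condition on $V=v$ in the last expectation. The difference of the two losses is at most $1$, so the conditional expectation is at most $F_j(u)+1\le b+1$. The difference is also at most $|\langle\theta-\theta',v\rangle|$, and the absolute value can be dropped inside the supremum because $f(\theta)+f(\theta')$ is symmetric in $\theta,\theta'$. Hence the conditional expectation is also at most

$$\mathbb E\sup_{\theta,\theta'}\big[f(\theta)+f(\theta')+\langle\theta-\theta',v\rangle\big]=\frac{F_j(u+v)+F_j(u-v)}2\le b+\frac{\|v\|^2}{a},$$

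by the induction hypothesis and the parallelogram law. Taking the smaller of the two bounds and averaging over $v$ gives $F_{j+1}(u)\le b+c$. This proves (4). Moving the conditional expectation in $D$ outside the supremum, we obtain

$$\mathbb ED\le F_m(0)\le a+mc.\tag{6}$$

*The choice of $a$.* Since $A_m(0)=0$, we have $0\le D\le m$. If $\mathbb ED=0$, then $D=0$ almost surely and we are done. Otherwise take $a=\frac12\mathbb ED$, which is not random, and let

$$Q=\sum_{i=1}^m\mathbb E\big[\min(1,\|V_i\|^2/a)\mid\mathcal S\big].$$

Then $\mathbb EQ=mc\ge a$ by (6), and $aQ\le R^2$ by (1). Changing one example changes each of $D$ and $Q$ by at most $1$. Applying (2) to $D$ and to $-Q$ shows that, with probability at least $1-\delta$,

$$D\le2a+s\qquad\text{and}\qquad Q\ge a-s.\tag{7}$$

On this event, $R\ge\sqrt{aQ}\ge\min(a,Q)\ge a-s$. Therefore $D\le2(R+s)+s=2R+3s$. ∎

### 3.3 A Sharper Form of the Bound

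On the event (7) we have $a(a-s)\le aQ\le R^2$. Solving this quadratic inequality gives $2a\le s+\sqrt{4R^2+s^2}$, and so $D\le\sqrt{4R^2+s^2}+2s$. Thus, with probability at least $1-\delta$, every $h_w\in\mathcal H_B$ satisfies

$$L^T(h_w)\le\epsilon_n^T(h_w,T(\mathcal S))+\sqrt{\frac{4B^2\,\mathfrak G(T(\mathcal S))^2}{m^2(K-1)}+\frac{\ln(2/\delta)}{2m}}+2\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

The right-hand side is strictly smaller than that of (3) whenever $B\,\mathfrak G(T(\mathcal S))>0$.

## 4 Comparison with earlier proofs

Both earlier routes quote a Rademacher generalization bound and the contraction lemma, and most of their work lies in those two results. Table 1 lists the steps of each proof once it is unfolded down to a concentration inequality.

**Table 1.** Steps in the three proofs of Theorem 1.

| Step | Fractional covers [6,13] | I.i.d. Rademacher theory [1,7,11] | Section 3.2 |
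|---|---|---|---|
| Dependence between pairs | cover of the dependency graph | grouping by example | one random rival per example |
| Symmetrization with a second sample and random signs | needed | needed | not needed |
| Induction over the examples | contraction lemma | contraction lemma | inequality (4) |
| Separate estimate of a random signed sum | needed | needed | not needed |
| Concentration inequality | extension of (2) to dependent data | (2) | (2) |
| Quantity concentrated besides the deviation | fractional Rademacher complexity | Rademacher complexity | the truncated sum $Q$ |

The saving comes from the induction. The proof of the contraction lemma already works with two suprema, one for each value of a random sign, and symmetrization serves to produce that sign. In (5), the true loss and the empirical loss supply the two suprema directly. The quadratic bound in (4) then absorbs the vectors $\pm v$ as soon as they appear, so no signed sum is left to estimate.

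In exchange, we cap each increment at $1$ and choose a value of $a$. The cap gives $Q$ bounded differences even when the kernel is unbounded, and the choice $a=\frac12\mathbb ED$ turns (6) into the lower bound on $\mathbb EQ$ that the last step needs.

## 5 Conclusion

We proved the generalization bound of Joshi et al., with its original constants, from one induction and McDiarmid's inequality. The dependence between pairs is handled by averaging over a random rival class, and the geometry of the feature space enters only through the Cauchy–Schwarz inequality and the parallelogram law. For $K=2$, the same argument proves the classical data-dependent margin bound for binary kernel classifiers without Rademacher complexities.
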